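\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\DI}{\Delta_I}
\newcommand{\DK}{\Delta_K}
\newcommand{\opt}{\omega^{*}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sh}{\mathsf{S}}
\newcommand{\rv}{\mathsf{R}}

\begin{document}

\title{The Optimal Horizon of Local Approximation \\ Algorithms for Max-Min Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A max-min LP asks for a vector $x \ge 0$ that maximises $\min_k \sum_v c_{kv} x_v$ under the constraints $\sum_v a_{iv} x_v \le 1$. The coefficients are nonnegative, a constraint has at most $\DI$ variables, and an objective has at most $\DK$ variables. Local algorithms are known to approach the ratio $\DI(1-1/\DK)$ without reaching it. The known algorithms for general instances and for 0/1 instances use a horizon of order $1/\epsilon$ to come within $\epsilon$ of this threshold. For 0/1 coefficients, we determine the best approximation ratio exactly, for every horizon and all $\DI, \DK \ge 2$. For arbitrary coefficients and $b = (\DI-1)(\DK-1) \ge 2$, we show that the optimal horizon is $(2+o(1))\log_b(1/\epsilon)$, and we give an explicit algorithm whose horizon is within a factor of about two of the optimum.
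\end{abstract}

\section{Introduction}

Suppose that three clients share two servers of unit capacity. The middle client has a link to both servers, and each of the other two has a link to one of them. If $x_1, \dotsc, x_4$ are the rates on the links, a fair allocation solves the problem
\begin{equation}\label{eq:chain}
\begin{aligned}
&\text{maximise } && \min \{ x_1,\ x_2 + x_3,\ x_4 \} \\
&\text{subject to } && x_1 + x_2 \le 1, \quad x_3 + x_4 \le 1, \quad x \ge 0 .
\end{aligned}
\end{equation}
The optimum is $2/3$. In a chain of $n$ clients it is $1 - 1/n$, and the optimal rate of every link depends on~$n$. A link that sees only $r$ hops of the network must therefore settle for an approximation.

The radius $r$ is a real cost. It is the number of communication rounds, and it is the distance over which a change in the network disturbs the allocation. The quality that can be reached in the limit $r \to \infty$ has been known since 2008. This work is about the quality that can be reached with a given~$r$.

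\subsection{Max-Min Packing Problem}

An instance has a finite set $V$ of \emph{agents}, a finite set $I$ of \emph{constraints}, a finite nonempty set $K$ of \emph{objectives}, and coefficients $a_{iv}, c_{kv} \ge 0$. The task is to
\begin{equation}\label{eq:lp}
\begin{aligned}
&\text{maximise } && \omega(x) = \min_{k \in K} \sum_{v \in V} c_{kv} x_v \\
&\text{subject to } && \sum_{v \in V} a_{iv} x_v \le 1 \quad \forall i \in I, \qquad x \ge 0 .
\end{aligned}
\end{equation}
Constraints and objectives are both called \emph{rows}. The members of a row form the set $V_i = \{v : a_{iv} > 0\}$ or $V_k = \{v : c_{kv} > 0\}$. We write $I_v$ and $K_v$ for the constraints and the objectives that contain~$v$. We require $1 \le |V_i| \le \DI$, $1 \le |V_k| \le \DK$, and $I_v \ne \emptyset$, so the optimum $\opt$ is positive and finite. No bound on $|I_v|$ or $|K_v|$ is needed.

An instance is \emph{0/1} if all coefficients are $0$ or $1$. It is \emph{bipartite} if $|I_v| = |K_v| = 1$ for all~$v$. Instance~\eqref{eq:chain} is both.

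\subsection{Local, Distributed Setting}

We use the model of Flor\'een, Hassinen, Kaski and Suomela~\cite{class}. The network is the hypergraph $\cH$ on $V$ with the hyperedges $V_i$ and $V_k$, and $B_\cH(v,r)$ is the set of agents within $r$ hops of~$v$. The local input of an agent consists of its identifier and, for each row that contains it, the type of the row, the identifiers of its members, and their coefficients.

An algorithm has \emph{horizon} $r$ if each $x_v$ is a function of the local inputs in $B_\cH(v,r)$. It has \emph{approximation ratio} $\alpha$ if its output is always feasible and satisfies $\omega(x) \ge \opt/\alpha$. The algorithm may depend on $\DI$ and $\DK$.

\subsection{Prior Work and Contributions}

Throughout, $\DI, \DK \ge 2$ and
\[
p = \DI - 1, \quad q = \DK - 1, \quad b = pq, \quad \rho = \DI q / \DK .
\]
For an integer $T \ge 0$, let
\begin{equation}\label{eq:rho}
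N_T = 1 + p\DK \sum_{t=0}^{T-1} b^t, \qquad \rho_T = \rho + \frac{\DI}{\DK N_T} .
\end{equation}
Since $qN_T + 1 = \DK \sum_{t=0}^{T} b^t$, we also have
\begin{equation}\label{eq:Z}
\rho_T = \frac{Z_T}{N_T}, \qquad \text{where } Z_T = \DI \sum_{t=0}^{T} b^t .
\end{equation}

The safe algorithm~\cite{py,ipdps} has the ratio $\rho_0 = \DI$. The main theorem of~\cite{class} gives the ratio $\DI/2 + \epsilon$ for 0/1 instances with $\DK = 2$, with a horizon of order $1/\epsilon$. The same authors~\cite{tight} proved that no local algorithm has the ratio~$\rho$. They also showed that on bipartite instances the ratio $\rho_T$ can be achieved within about $4T$ hops. Flor\'een, Kaasinen, Kaski and Suomela~\cite{spaa} then obtained the ratio $\rho + \epsilon$ for all instances, again with a horizon of order $1/\epsilon$; see also the journal article~\cite{journal}. Recent distributed solvers for mixed packing and covering LPs~\cite{santa,load} address a different regime, in which the number of rounds grows with the network.

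Our first result replaces the term $\epsilon$ in the theorem of~\cite{class} by the best possible function of the horizon, and it covers every~$\DK$.

\begin{theorem}\label{thm:exact}
For every $r \ge 0$, the best approximation ratio of an algorithm with horizon $r$ for the 0/1 instances of~\eqref{eq:lp} is exactly $\rho_{\lceil r/2 \rceil}$. The ratio is attained by a deterministic algorithm, and the lower bound holds for randomised algorithms as well.
\end{theorem}

Our second result shows that arbitrary coefficients cost little more.

\begin{theorem}\label{thm:general}
For every $T \ge 0$, the ratio $\rho_T$ is achieved on all instances of~\eqref{eq:lp}
\begin{enumerate}
\item[(a)] by an explicit algorithm with horizon $4T$, and
\item[(b)] if $b \ge 2$, by an algorithm with horizon at most $2T + 6\log_2(T+4) + 40$.
\end{enumerate}
\end{theorem}

For fixed degrees with $b \ge 2$ we have $\rho_T - \rho = \Theta(b^{-T})$. Hence the two theorems give the following.

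\begin{corollary}
Fix $(\DI,\DK) \ne (2,2)$. The smallest horizon with which \eqref{eq:lp} can be approximated within $\rho + \epsilon$ is
\[
2\log_b(1/\epsilon) + O(\log\log(1/\epsilon)) .
\]
For 0/1 instances the error term is $O(1)$.
\end{corollary}

This is exponentially smaller than the horizons of~\cite{class,spaa}. Even for bipartite instances it is asymptotically half of the horizon of~\cite{tight}.

\begin{example}
Consider 0/1 instances with $\DI = 3$ and $\DK = 2$, so that $\rho_T = \frac32 (1 + 1/(2^{T+2}-3))$. To come within $0.1\%$ of the threshold $3/2$, the guarantee of~\cite{class} calls for the horizon $2002$. By Theorem~\ref{thm:exact}, the horizon $15$ is sufficient and $14$ is not.
\end{example}

The algorithms of Theorems~\ref{thm:exact} and~\ref{thm:general}(b) are shown to exist by LP duality, and we give no formula for them. For 0/1 instances the algorithm is a finite lookup table; for real coefficients we make no claim about local computation. With arbitrary coefficients, our bounds on the horizon differ by an additive $O(\log T)$ if $b \ge 2$, and by a factor of about two if $b = 1$.

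The proofs are arranged as follows. Section~\ref{sec:lower} proves the lower bound; it is the construction of~\cite{tight} with an exact count. Section~\ref{sec:explicit} proves Theorem~\ref{thm:general}(a). Its alternating recursion and its smoothed estimates of $\opt$ are adapted from~\cite{spaa}. The speed-up comes from keeping large constraints intact, where \cite{class,spaa} split them into pairs, and from weighting the iterates geometrically.

Sections~\ref{sec:trees}--\ref{sec:general} contain the main argument. We show that an algorithm with horizon $2R$ exists as soon as certain trees have a solution that is competitive with their radius-$R$ subproblems. This solution may use information from \emph{any} bounded distance, at no cost in the horizon. We then build it by averaging optimal solutions of subproblems, a method used in~\cite{ipdps,tight}, and by moving utility between objectives. Treating an algorithm as a labelling of all possible views goes back to Linial~\cite{linial}. The identity~\eqref{eq:transport} is a form of the mass transport principle~\cite{al}, and walks that reverse when they are blocked are familiar from nonreversible sampling~\cite{dhn}.

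\section{Lower Bound}\label{sec:lower}

A randomised algorithm has the ratio $\alpha$ if its output is always feasible and the expectation of $\omega(x)$ is at least $\opt/\alpha$.

\begin{lemma}\label{lem:lower}
Every algorithm with horizon at most $2T$ has a ratio of at least $\rho_T$ on 0/1 instances.
\end{lemma}
\begin{IEEEproof}
There is a finite bipartite graph with parts $I$ and $K$, all degrees equal to $\DI$ in $I$ and to $\DK$ in $K$, and girth greater than $4T+2$~\cite{girth}. Let its edges be the agents and its nodes the rows of a 0/1 instance. A feasible solution has $\sum_v x_v \le |I| = |K|\DK/\DI$. Thus for some $o \in K$ the expected value of $\sum_{v \in V_o} x_v$ is at most $\DK/\DI$.

Form a second instance by deleting all objectives except the $N_T$ that are within $2T$ edges of~$o$. The agents and the constraints remain. No local input within $2T$ hops of $V_o$ changes, so the same bound holds for $o$ in the second instance.

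Let $S$ be a nonempty set of remaining objectives. The $\DK|S|$ edges incident to $S$ form a forest. Hence $S$ is adjacent to at least $q|S| + 1 \ge (q + 1/N_T)|S|$ constraints. By the max-flow min-cut theorem, the second instance has $\opt \ge q + 1/N_T$. The ratio is therefore at least $(q + 1/N_T)\DI/\DK = \rho_T$.
\end{IEEEproof}

\section{Explicit Local Algorithm}\label{sec:explicit}

An agent with $K_v = \emptyset$ outputs $0$ and is ignored by the others. This does not change $\opt$, and in this section $V$ consists of the remaining agents.

For a target value $\omega \ge 0$, let $f_v^{-1}(\omega) = 0$. For even $s \ge 0$, let
\[
f_v^s(\omega) = \min_{i \in I_v} \frac{1}{a_{iv}} \Bigl( 1 - \sum_{u \in V_i \setminus \{v\}} a_{iu} f_u^{s-1}(\omega) \Bigr),
\]
and for odd $s \ge 1$, let
\[
f_v^s(\omega) = \max_{k \in K_v} \frac{1}{c_{kv}} \Bigl( \omega - \sum_{u \in V_k \setminus \{v\}} c_{ku} f_u^{s-1}(\omega) \Bigr)^{+} ,
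\]
where $(\cdot)^+$ is the positive part. Let $\tau_v$ be the largest $\omega$ such that
\begin{subequations}\label{eq:tau}
\begin{align}
f_v^{2T}(\omega) &\ge 0, \label{eq:tau-a} \\
\textstyle\sum_{u \in V_i} a_{iu} f_u^{2T-1}(\omega) &\le 1 \qquad \forall i \in I_v, \label{eq:tau-b} \\
\textstyle\sum_{u \in V_k} c_{ku} f_u^{2T}(\omega) &\ge \omega \qquad \forall k \in K_v . \label{eq:tau-c}
\end{align}
\end{subequations}
Put $g_v^{-1} = 0$, and for $0 \le s \le 2T$ put
\[
\omega_v^s = \min \{ \tau_u : u \in B_\cH(v, 2T-s) \}, \qquad g_v^s = f_v^s(\omega_v^s) .
\]
The output of $v$ is
\begin{equation}\label{eq:output}
x_v = \frac{1}{Z_T} \sum_{t=0}^{T} b^{T-t} \bigl( g_v^{2t} + p\, g_v^{2t-1} \bigr) .
\end{equation}

The function $f_v^s$ is determined by the inputs within $s$ hops, and $\tau_v$ by those within $2T+1$ hops. As $f_v^0$ is constant, $\omega_v^s$ is needed only for $s \ge 1$. The horizon is thus $4T$.

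\subsection{Auxiliary Results}

\begin{lemma}\label{lem:mono}
For even $s$, the value $f_v^s(\omega)$ does not increase when $\omega$ grows or $s$ grows by two. For odd $s$, it does not decrease. The value $\tau_v$ exists, $\tau_v \ge \opt$, and \eqref{eq:tau} holds for all $\omega \in [0,\tau_v]$.
\end{lemma}
\begin{IEEEproof}
Each $f^s$ is a nonincreasing function of $f^{s-1}$, the explicit dependence on $\omega$ for odd $s$ is nondecreasing, and $f^1 \ge f^{-1}$. The monotonicity claims follow by induction.

Let $x^*$ be an optimal solution. Another induction gives $f_v^s(\opt) \ge x_v^*$ for even $s$ and $f_v^s(\opt) \le x_v^*$ for odd~$s$. Hence $\opt$ satisfies~\eqref{eq:tau}. By monotonicity and continuity, the solutions of~\eqref{eq:tau} form a closed interval that starts at~$0$. It is bounded because of~\eqref{eq:tau-c} and $f^{2T} \le f^0$.
\end{IEEEproof}

If $u$ and $v$ share a row, then $B_\cH(v,2T-s) \subseteq B_\cH(u,2T-s+1)$. Therefore
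\begin{equation}\label{eq:levels}
\opt \le \omega_u^{s-1} \le \omega_v^s \le \tau_v \qquad (1 \le s \le 2T).
\end{equation}

\subsection{Feasibility}

We have $x \ge 0$ by~\eqref{eq:tau-a} and Lemma~\ref{lem:mono}. The next lemma, together with \eqref{eq:Z} and~\eqref{eq:output}, shows that all constraints hold.

\begin{lemma}
If $i \in I$ and $s \in [0,2T]$ is even, then $\sum_{v \in V_i} a_{iv} (g_v^s + p\, g_v^{s-1}) \le \DI$.
\end{lemma}
\begin{IEEEproof}
Fix $v \in V_i$. By~\eqref{eq:levels} and Lemma~\ref{lem:mono}, we have $g_u^{s-1} \le f_u^{s-1}(\omega_v^s)$ for all $u \in V_i$; for $s = 0$ both sides vanish. The definition of $f_v^s$ now gives
\[
a_{iv} g_v^s + \sum_{u \in V_i \setminus \{v\}} a_{iu} g_u^{s-1} \le 1 .
\]
Lemma~\ref{lem:mono} and \eqref{eq:tau-b} at $\omega_v^s$ give $\sum_{u \in V_i} a_{iu} g_u^{s-1} \le 1$. Sum the first inequality over $v \in V_i$ and add $\DI - |V_i|$ copies of the second.
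\end{IEEEproof}

\subsection{Approximation Guarantee}

\begin{lemma}\label{lem:cover}
If $k \in K$ and $s \in [1,2T]$ is odd, then $\sum_{v \in V_k} c_{kv} (g_v^s + q\, g_v^{s-1}) \ge \DK \opt$.
\end{lemma}
\begin{IEEEproof}
Fix $v \in V_k$. This time $g_u^{s-1} \ge f_u^{s-1}(\omega_v^s)$ for all $u \in V_k$, and so
\[
c_{kv} g_v^s + \sum_{u \in V_k \setminus \{v\}} c_{ku} g_u^{s-1} \ge \omega_v^s \ge \opt .
\]
Lemma~\ref{lem:mono} and \eqref{eq:tau-c} at $\omega_v^s$ give $\sum_{u \in V_k} c_{ku} g_u^{s-1} \ge \opt$. Sum the first inequality over $v \in V_k$ and add $\DK - |V_k|$ copies of the second.
\end{IEEEproof}

Since $b = pq$, the sum~\eqref{eq:output} can be regrouped as
\[
Z_T\, x_v = g_v^{2T} + p \sum_{t=1}^{T} b^{T-t} \bigl( g_v^{2t-1} + q\, g_v^{2t-2} \bigr) .
\]
Let $k \in K$, and let $v \in V_k$ maximise $\tau_v$. Then $g_u^{2T} \ge f_u^{2T}(\tau_v)$ for all $u \in V_k$, so \eqref{eq:tau-c} gives $\sum_u c_{ku} g_u^{2T} \ge \opt$. With Lemma~\ref{lem:cover}, we get $\sum_u c_{ku} x_u \ge N_T\, \opt / Z_T = \opt/\rho_T$. This proves Theorem~\ref{thm:general}(a).

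\section{Reducing to Trees}\label{sec:trees}

The algorithm above spends half of its horizon on reconciling the estimates $\tau_v$ of different agents. We now show how to avoid this cost. Fix an integer $R \ge 0$, and let $\cC$ be either the class of all instances or the class of 0/1 instances, with the given bounds $\DI$ and $\DK$.

\subsection{Views}

\begin{definition}
The \emph{view of depth $0$} of an agent $v$ is $\sigma_0(v) = \min_{i \in I_v} 1/a_{iv}$. The view $\sigma_{s+1}(v)$ consists of $\sigma_0(v)$ and the set of descriptions of the rows that contain~$v$. A row is described by its type, the coefficient of $v$, and the multiset of the pairs (coefficient of $u$, $\sigma_s(u)$) over its other members~$u$.
\end{definition}

A view determines the views of smaller depth. The view $\sigma_s(v)$ can be computed with horizon~$s$. In a 0/1 instance, $\sigma_1(v)$ records only the types and sizes of the rows that contain $v$, so the horizon $\max\{0,s-1\}$ is enough. In that case there are only finitely many views of each depth.

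We abbreviate $\sigma_{2R}(v)$ to $\sigma(v)$. We look for an algorithm of the form $x_v = X(\sigma(v))$.

\subsection{Construct the Trees}

Take finitely many disjoint instances from $\cC$. Give each constraint a weight $y_i \ge 0$ and each objective a weight $z_k \ge 0$. An \emph{$I$-slot} is a pair $(i,v)$ with $v \in V_i$ and $y_i > 0$; its \emph{mass} is $y_i a_{iv}$. A \emph{$K$-slot} is a pair $(k,v)$ with $v \in V_k$ and $z_k > 0$; its mass is $z_k c_{kv}$. The view of either slot is $\sigma(v)$. Let $A(\sigma)$ and $C(\sigma)$ be the total masses of the $I$-slots and of the $K$-slots with view~$\sigma$.

\begin{definition}
The instances and the weights form a \emph{weighted family} if $C(\sigma) \le A(\sigma)$ for every view~$\sigma$. The \emph{label} $\mu_k$ of an objective $k$ is the optimum of the instance that contains it.
\end{definition}

A weighted family defines a random, possibly infinite tree whose nodes are copies of rows. We call them $I$-nodes and $K$-nodes, and a $K$-node inherits the label of its row. Start from a copy of a row with positive weight. At every node, process independently each slot except the one that attaches the node to its parent. A slot with view $\sigma$ is processed as follows.
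\begin{itemize}
\item Choose a slot of the opposite type with view $\sigma$, each with probability equal to its mass divided by $A(\sigma)$. With the remaining probability choose nothing.
\item If a slot was chosen, create a new copy of its row and join the two slots by an edge~$e$. The edge inherits the coefficients $a_e$ and $c_e$ and the view $\sigma$ from its slots.
\end{itemize}
Note that every $K$-slot of every node receives an edge.

Given numbers $x_e$ on the edges, the \emph{load} of an $I$-node is $\sum a_e x_e$ and the \emph{utility} of a $K$-node is $\sum c_e x_e$. Both sums are over the incident edges.

\begin{definition}
A \emph{tree rule} for a weighted family assigns a real number $x_e$ to every edge of every such tree. The number may depend only on the isomorphism type of a neighbourhood of $e$ of some fixed radius, including node types, coefficients and labels, but not on the root. The rule is \emph{$\alpha$-good} if every $I$-node has load at most $\alpha$ and every $K$-node $k$ has utility at least~$\mu_k$.
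\end{definition}

Two freedoms are essential here: the radius of a rule is unrelated to $R$, and the numbers $x_e$ may be negative.

\begin{lemma}\label{lem:reduce}
If every weighted family from $\cC$ has an $\alpha$-good tree rule, then some algorithm of the form $x_v = X(\sigma(v))$ has the ratio $\alpha$ on~$\cC$.
\end{lemma}
\begin{IEEEproof}
Introduce an unknown $X(\sigma) \ge 0$ for every view that occurs in~$\cC$. Every instance imposes the inequalities
\[
\sum_{v} a_{iv} X(\sigma(v)) \le 1, \qquad \sum_{v} c_{kv} X(\sigma(v)) \ge \opt/\alpha ,
\]
and we need a common solution. The inequalities of the first kind confine $X(\sigma(v))$ to the compact interval $[0,\sigma_0(v)]$. By Tychonoff's theorem it is enough to satisfy the inequalities of finitely many instances at a time. By Farkas' lemma this is possible if every weighted family satisfies
\begin{equation}\label{eq:farkas}
\sum_k z_k \mu_k \le \alpha \sum_i y_i .
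\end{equation}

Fix a weighted family and an $\alpha$-good rule. Let $U_k$ be the expected utility of the root when the tree is grown from~$k$. Let $U_i$ be the expected load of the root when the tree is grown from~$i$. The rule takes only finitely many values, so the expectations exist. We claim that
\begin{equation}\label{eq:transport}
\sum_k z_k U_k = \sum_i y_i U_i .
\end{equation}

Consider slots $(k,v)$ and $(i,u)$ with the same view~$\sigma$. Grow the tree from $k$ or from $i$, and condition on the slot of the root being joined to the other slot, by an edge~$e$. In both cases all remaining slots at both ends of $e$ are processed independently and in the same way. So $x_e$ has the same conditional expectation $\bar{x}$ in both cases. The pair contributes
\[
z_k c_{kv} \frac{y_i a_{iu}}{A(\sigma)} \bar{x}
\qquad \text{and} \qquad
y_i a_{iu} \frac{z_k c_{kv}}{A(\sigma)} \bar{x}
\]
to the two sides of~\eqref{eq:transport}, which proves the claim. Now \eqref{eq:farkas} follows from $U_k \ge \mu_k$ and $U_i \le \alpha$.
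\end{IEEEproof}

\subsection{Local Solutions}

For $K$-nodes $k$ and $k'$, let $\dist(k,k')$ be half the number of edges between them. They are \emph{adjacent} if this distance is~$1$. Let $B_s(k)$ be the set of $K$-nodes at distance at most $s$ from~$k$. The depth of the views is used only in the next lemma.

\begin{lemma}\label{lem:ball}
For every $K$-node $o$ there are numbers $x_e \ge 0$ such that all loads are at most $1$ and all nodes of $B_R(o)$ have utility at least~$\mu_o$.
\end{lemma}
\begin{IEEEproof}
Root the tree at~$o$. Let the edges at $o$ have level $0$, their child edges level $1$, and so on. The edges incident to $B_R(o)$ are those of level at most $2R$. We map each edge $e$ of level $\ell \le 2R$ to an agent $\psi(e)$ of the instance from which $o$ was copied, so that $e$ and $\psi(e)$ have the same view of depth $2R - \ell$.

An edge of level $0$ is mapped to the agent of its slot at~$o$. Suppose that $\psi(e)$ is defined and $\ell < 2R$. The lower end of $e$ is a copy of a row, attached through a member whose view of depth $2R-\ell$ is that of $\psi(e)$. So $\psi(e)$ lies in a row with the same description. Match the other members of the two rows so that coefficients and views of depth $2R-\ell-1$ agree. This defines $\psi$ on the child edges of~$e$.

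Let $x^*$ be an optimal solution of that instance. Set $x_e = x^*_{\psi(e)}$ up to level $2R$, and $x_e = 0$ elsewhere. The utility of a node of $B_R(o)$ equals the value of an objective under $x^*$, so it is at least~$\mu_o$. If the parent edge of an $I$-node has level less than $2R$, then its load is at most the value of a constraint under~$x^*$. If the parent edge $e$ has level $2R$, then the load is $a_e x_e$, and $x_e \le \sigma_0(\psi(e)) \le 1/a_e$. All other loads are zero.
\end{IEEEproof}

\section{Definitions}\label{sec:defs}

It remains to construct good tree rules. Fix a weighted family and one of its trees, with at least one edge. All quantities below are determined by bounded neighbourhoods and involve no arbitrary choices, so they do define tree rules.

\subsection{Regular Trees}

As in~\cite{tight}, attach infinite \emph{virtual} subtrees so that every $I$-node has degree $\DI$ and every $K$-node has degree~$\DK$. The original nodes and edges are \emph{real}. A virtual $K$-node gets the smallest label of the family. From now on distances and balls refer to the extended tree, so $|B_R(k)| = N_R$.

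Let $o$ be a virtual $K$-node and let $o'$ be a real $K$-node nearest to it. All paths from $o$ enter the real part at the same node, which is $o'$ or an $I$-node next to~$o'$. Hence every real $K$-node $k$ satisfies
\begin{equation}\label{eq:gate}
\dist(o,k) \ge \dist(o,o') - 1 + \dist(o',k) .
\end{equation}

For a finite set $S$ of $K$-nodes, consider the nonnegative vectors that are supported on the real edges incident to $S$ and have all loads at most~$1$. Among those that maximise the smallest utility of a real node of $S$, let $x^S$ be the one with the least Euclidean norm. If $S$ has no real node, then $x^S = 0$.

\begin{corollary}\label{cor:sets}
Let $o$ be any $K$-node. If the real nodes of $S$ lie in $B_R(o)$, then $x^S$ gives each of them utility at least~$\mu_o$.
\end{corollary}
\begin{IEEEproof}
If $o$ is real, restrict the solution of Lemma~\ref{lem:ball} to the edges at~$S$. If $o$ is virtual, then these nodes lie in $B_R(o')$ by~\eqref{eq:gate}, and $\mu_{o'} \ge \mu_o$.
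\end{IEEEproof}

\subsection{Lines}

A \emph{line} is a sequence $L = (L_s)_{s \in \mathbb{Z}}$ that lists in order the $K$-nodes of a two-way infinite simple path. The shift and the reversal are given by $(\sh L)_s = L_{s+1}$ and $(\rv L)_s = L_{-s}$.

Let $\mathbb{P}_k$ be the uniform distribution on the lines with $L_0 = k$, and let $\E_k$ be its expectation. Let $\Lambda = \sum_k \mathbb{P}_k$. For $\ell \ge 1$, the lines that follow a prescribed path at $L_s, \dotsc, L_{s+\ell}$ have $\Lambda$-measure $1/(p\DK b^{\ell-1})$, whatever $s$ is. Thus $\sh$ and $\rv$ preserve~$\Lambda$.

\begin{definition}
Suppose that each $K$-node is declared \emph{open} or \emph{closed}. The \emph{bouncing step} is the map $\beta$ with $\beta L = \sh L$ if $L_0$ and $L_1$ are both open, and $\beta L = \rv L$ otherwise.
\end{definition}

We think of $L_0$ as the position of a walker who faces~$L_1$. The walker advances through open nodes and spends one step turning round in front of a closed node. A walker at a closed node never moves.

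\begin{lemma}\label{lem:bounce}
The map $\beta$ preserves $\Lambda$. For every $M \ge 0$, the map $\rv\beta^M$ is an involution.
\end{lemma}
\begin{IEEEproof}
Let $J = \rv\beta$. On the lines with $L_0$ and $L_1$ open, $J$ is the involution $\rv\sh$, which exchanges $L_0$ and~$L_1$. On the other lines $J$ is the identity. So $J$ is an involution that preserves $\Lambda$, and $\beta = \rv J$ preserves $\Lambda$ too. For $M \ge 1$, the map $\rv\beta^M = J\rv J \dotsm \rv J$ is a palindromic product of involutions. For $M = 0$ it is~$\rv$.
\end{IEEEproof}

\section{0/1 Coefficients}

\begin{lemma}\label{lem:zeroone}
Every weighted family of 0/1 instances has a $\rho_R$-good tree rule.
\end{lemma}
\begin{IEEEproof}
Start with
\[
x = \frac{1}{N_R} \sum_o x^{B_R(o)} ,
\]
where $o$ ranges over all $K$-nodes, real and virtual. The term of $o$ loads an $I$-node only if $B_R(o)$ contains one of its neighbours. There are $Z_R$ such nodes $o$, so all loads are at most $Z_R/N_R = \rho_R$.

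Let the real $K$-nodes be open and the virtual ones closed. Consider a line $L$ with $L_0$ real, and let $0 \le d \le R$. We claim that the real nodes of $B_R(L_d)$ lie in $B_R(w)$, where $w = (\beta^d L)_0$. If $L_d$ is real, then so are $L_0, \dotsc, L_d$, and $w = L_d$. Otherwise let $L_s$ be the last real node among them; it is a real $K$-node nearest to~$L_d$. The walker reaches $L_s$ in $s$ steps and then uses one step to turn. So $\dist(w,L_s) \le d-s-1$, and \eqref{eq:gate} gives $\dist(w,k) \le \dist(L_d,k)$ for every real~$k$. The claim follows.

Let $k$ be real. Draw $L$ from $\mathbb{P}_k$ and, independently, draw $d$ as the distance from $k$ to a uniform node of $B_R(k)$. Then $L_d$ is uniform in $B_R(k)$. Let $P(k,k')$ be the probability that $(\beta^d L)_0 = k'$. By the claim and Corollary~\ref{cor:sets}, the utility of $k$ under $x$ is at least
\begin{equation}\label{eq:Pmu}
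\sum_{k'} P(k,k')\, \mu_{k'} .
\end{equation}
The distribution of $d$ does not depend on $k$, the map $\beta$ preserves $\Lambda$, and the walker never moves between a real and a virtual node. Hence $\sum_k P(k,k') = 1$ for every real $k'$, where the sum is over real~$k$.

Finally, for every ordered pair of distinct real $K$-nodes $k$ and $k'$, alternately subtract and add $P(k,k')\mu_{k'}$ on the edges of the path from $k$ to~$k'$. All coefficients are $1$, so this moves that amount of utility from $k$ to $k'$ and changes no other utility and no load. In total, the utility of $k$ changes by $\mu_k$ minus the quantity~\eqref{eq:Pmu}. It is now at least~$\mu_k$.
\end{IEEEproof}

Given $r \ge 0$, let $R = \lceil r/2 \rceil$, so that $\max\{0,2R-1\} \le r \le 2R$. Lemmata~\ref{lem:reduce} and~\ref{lem:zeroone} give an algorithm with the ratio $\rho_R$ that uses only views of depth~$2R$. In a 0/1 instance these are available with horizon~$r$. Lemma~\ref{lem:lower} with $T = R$ is the matching lower bound. This proves Theorem~\ref{thm:exact}.

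\section{Arbitrary Coefficients}\label{sec:general}

With arbitrary coefficients, utility cannot be moved along a path without loss. We move it instead by changing slightly how often each node appears as a leaf of a subproblem. This works where the labels vary slowly. Where they vary quickly we cut the subproblems, and a larger label nearby pays for the cut.

\subsection{Parameters}

Assume $b \ge 2$. For an integer $n \ge 32$, let
\[
\gamma = \frac{1}{18n}, \qquad \delta = \frac{1}{432\, q n^3}, \qquad j = \Bigl\lceil \log_b \frac{16}{\delta} \Bigr\rceil ,
\]
and take $R = n + j + 1$. Since $q \le b$, we have $1 \le j \le 15 + 3\log_2 n < n$.

Let $m_1 = b^{n-1}/2$, and let $m_t = b^{n-t}$ for $2 \le t \le n$. Put $m = \sum_t m_t$ and $\pi_t = m_t/m$. Then
\begin{equation}\label{eq:pi}
\pi_1 \ge \frac13, \qquad \sum_{t > j} \pi_t \le 4b^{-j} \le \frac{\delta}{4} .
\end{equation}
We construct an $\alpha$-good rule for $\alpha = \rho + \DI/(\DK m)$.

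For a $K$-node $k$, define
\begin{align*}
\varphi(k) &= \ln \max \{ \mu_o : o \in B_{j+1}(k) \}, \\
\xi(k) &= \min \Bigl\{ \delta,\ \varphi(k) - \min_{k' \in B_1(k)} \varphi(k') \Bigr\} \in [0,\delta].
\end{align*}
In this section $k$ is open if $\xi(k) < \delta$ and closed if $\xi(k) = \delta$. The definitions and Corollary~\ref{cor:sets} give three facts.
\begin{enumerate}
\item[(F1)] If $\dist(k,k') \le j$, then $\varphi(k') \ge \ln\mu_k + \xi(k')$. Indeed, $\varphi \ge \ln \mu_k$ on all of $B_1(k')$.
\item[(F2)] If $k$ and $k'$ are adjacent and open, then $|\varphi(k) - \varphi(k')| \le \max\{\xi(k),\xi(k')\}$.
\item[(F3)] If $S \subseteq B_n(o)$, then $x^S$ gives each real node of $S$ utility at least $e^{\varphi(o)}$.
\end{enumerate}

For $1 \le t \le n$, let $h_t = \max\{0, j+1-t\}$ and $M_t = n - t - h_t \ge 0$. Define the following functions of a line:
\begin{align*}
D_M(L) &= \varphi\bigl((\beta^M L)_0\bigr) - \varphi(L_0), \\
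G_t(L) &= \xi(L_{h_t}) + D_{M_t}(\sh^{h_t} L), \\
\Xi(L) &= \textstyle\sum_{s=-n}^{n} \xi(L_s), \\
G(L) &= \textstyle\sum_{t=1}^{n} \pi_t G_t(L) - 3\gamma\, \Xi(L) .
\end{align*}
The initial and final positions of a walker either coincide or lie in one run of open nodes of the line. Summing (F2) along the segment between them, we obtain
\begin{equation}\label{eq:Dbound}
|D_M| \le M\delta, \qquad |G_1| \le 3\,\Xi .
\end{equation}

\subsection{Auxiliary Results}

Call a function $Y$ of lines a \emph{transfer of size $\eta$} if there is a function $F$ with $|F| \le \eta$ and
\[
\E_k\, Y = \E_k [ F \circ \sh - F ] \qquad \text{for every $K$-node } k .
\]
Here $F(L)$ must be determined by a bounded neighbourhood of $L_0$ and the part of $L$ in it. A linear combination of transfers is a transfer, with the size given by the triangle inequality. If $Y$ is determined in the same local way and $|Y| \le \eta$, then $Y \circ \sh^h - Y$ is a transfer of size $|h|\eta$, by telescoping.

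\begin{lemma}\label{lem:D}
The function $D_M$ is a transfer of size $M^2\delta$.
\end{lemma}
\begin{IEEEproof}
Fix a line $L$, and call $\sh^s L$ and $\rv\sh^s L$ the two \emph{states at position~$s$}. By Lemma~\ref{lem:bounce}, $Q = \rv\beta^M$ is an involution of the set of states. It changes positions by at most $M$, and $D_M(QL') = -D_M(L')$ for every state~$L'$.

Let $F(L)$ be half the sum of $D_M(L')$ over the states $L'$ at negative positions for which $QL'$ is at a nonnegative position. There are at most $2M$ terms, so $|F| \le M^2\delta$.

When we pass from $F(L)$ to $F(\sh L)$, we add the states at position $0$ that $Q$ sends to the right. We also remove the states at negative positions that $Q$ sends to position~$0$. By antisymmetry, removing these is the same as adding the states at position $0$ that $Q$ sends to the left. A state whose position does not change has $D_M = 0$. Hence
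\[
F(\sh L) - F(L) = \tfrac12 \bigl( D_M(L) + D_M(\rv L) \bigr) .
\]
The lemma follows because $\rv$ preserves $\mathbb{P}_k$.
\end{IEEEproof}

Let $\kappa = 1 - 3\gamma(2n+1)$, and note that $\kappa \ge 1/2$.

\begin{corollary}\label{cor:G}
The function $G(L) - \kappa\,\xi(L_0)$ is a transfer of size $2n^2\delta$.
\end{corollary}
\begin{IEEEproof}
Write $h = h_t$ and $M = M_t$. The function $G_t(L) - \xi(L_0)$ is the sum of $\xi(L_h) - \xi(L_0)$, of $D_M \circ \sh^h - D_M$, and of~$D_M$. It is therefore a transfer of size $(h + hM + M^2)\delta \le n^2\delta$. Moreover, $\Xi(L) - (2n+1)\xi(L_0)$ is a transfer of size $n(n+1)\delta$, and $3\gamma n(n+1) \le n^2$.
\end{IEEEproof}

Next we cancel this transfer by a perturbation that no $I$-node notices. We write $i \sim k$ if $\{i,k\}$ is an edge of the extended tree.

\begin{lemma}\label{lem:theta}
There are numbers $\theta(i,k) \in [-\gamma,\gamma]$ for $i \sim k$ such that every $I$-node $i'$ and every $K$-node $k$ satisfy
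\begin{gather}
\sum_{k' \sim i'} \ \sum_{i \sim k',\, i \ne i'} \theta(i,k') = 0, \label{eq:theta-I} \\
\frac{\pi_1}{\DK} \sum_{i \sim k} \theta(i,k) + \E_k\, G = \kappa\,\xi(k) . \label{eq:theta-K}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Let $F$ be the function given by Corollary~\ref{cor:G}. For adjacent $k$ and $k'$, let $H(k,k') = \E_{k'}[F \mid L_{-1} = k]$. As $\sh$ preserves $\Lambda$, this also equals $\E_k[F \circ \sh \mid L_1 = k']$. Put
\[
W(i,k) = \frac1p \sum_{k' \sim i,\, k' \ne k} \bigl( H(k,k') - H(k',k) \bigr)
\]
and $W(k) = \sum_{i \sim k} W(i,k)$. Then $|W(i,k)| \le 4n^2\delta$, and $\sum_{k \sim i} W(i,k) = 0$ by antisymmetry. Under $\mathbb{P}_k$, each of $L_1$ and $L_{-1}$ is uniform on the $p\DK$ nodes adjacent to $k$, so
\[
\E_k\, G - \kappa\,\xi(k) = \E_k[F \circ \sh - F] = W(k)/\DK .
\]

Define $\theta$ by $\pi_1 \theta(i,k) = qW(i,k) - W(k)$. By~\eqref{eq:pi},
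\[
|\theta(i,k)| \le 3(2q-1) \cdot 4n^2\delta \le \gamma .
\]
The sum of $\pi_1\theta(i,k)$ over all $i \sim k$ is $-W(k)$, which gives~\eqref{eq:theta-K}. If $i' \sim k$, then the sum over $i \ne i'$ is $-qW(i',k)$. Summing this over $k \sim i'$ gives~\eqref{eq:theta-I}.
\end{IEEEproof}

\subsection{The Rule}

For $i \sim k$, the \emph{cone} with top $(i,k)$ consists of the $K$-nodes of $B_{n-1}(k)$ whose path to $k$ avoids~$i$. We regard it as hanging from~$i$. A node $k'$ of the cone has \emph{height} $n - \dist(k,k')$, and its \emph{entry} is the first $I$-node on its path towards~$i$. A given node has a given entry and height $t$ in exactly $b^{n-t}$ cones.

Prune each cone at random as follows.
\begin{itemize}
\item Remove every closed node of height greater than~$j$.
\item Keep each node $k'$ of height $1$ independently with probability $(1 + \theta(i',k'))/2$, where $i'$ is its entry. Otherwise remove it.
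\end{itemize}
The \emph{pieces} of the cone are the connected components of the remaining nodes under adjacency. Our rule is
\begin{equation}\label{eq:rule}
x = \frac{1}{\DK m} \sum_{\text{cones}} \E \Bigl[ \sum_{\text{pieces } S} x^S \Bigr] ,
\end{equation}
where the expectation is over the pruning.

\subsection{Feasibility}

\begin{lemma}\label{lem:load}
Under~\eqref{eq:rule}, every load is at most $\alpha$.
\end{lemma}
\begin{IEEEproof}
Fix an $I$-node~$i'$. Its neighbours are mutually adjacent, so at most one piece of each cone loads it, and by at most~$1$. A cone can load $i'$ in only two ways: $i'$ belongs to its top, or $i'$ has a neighbour $k'$ in the cone whose entry $i$ is not~$i'$. If this $k'$ has height $1$, then it is the only neighbour of $i'$ in the cone, and it has to be kept. Hence $\DK m$ times the load is at most
\[
\DI + \sum_{k' \sim i'} \ \sum_{i \sim k',\, i \ne i'} \bigl( m + m_1 \theta(i,k') \bigr) .
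\]
By~\eqref{eq:theta-I}, this equals $\DI + \DI q m = \alpha \DK m$.
\end{IEEEproof}

\subsection{Approximation Guarantee}

Fix a real $K$-node~$k$. A line $L$ with $L_0 = k$ determines a cone in which $k$ has height~$t$: its top consists of $L_{n-t}$ and the $I$-node between $L_{n-t}$ and $L_{n-t+1}$. Under $\mathbb{P}_k$ this cone is uniform among the $\DK b^{n-t}$ cones in which $k$ has height~$t$.

\begin{lemma}\label{lem:piece}
If $k$ lies in a piece $S$ of this cone, then $x^S$ gives $k$ utility at least $\mu_k (1 + G_t(L))$.
\end{lemma}
\begin{IEEEproof}
Write $h = h_t$, $M = M_t$, and $o = (\beta^M \sh^h L)_0$. Let $s \le n-t$ be the largest index with $L_0, \dotsc, L_s \in S$.

First, $S \subseteq B_{t+s}(L_s)$. This is clear if $s = n-t$. Otherwise $L_{s+1}$ has been removed, and $S$ lies below the entry of~$L_s$. The children of that entry have height $t+s$ and are within distance $1$ of $L_s$, which gives the inclusion.

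Second, $\dist(o,L_s) \le n-t-s$. The nodes $L_1, \dotsc, L_{h-1}$ have heights between $2$ and $j$ and are never removed, so $s \ge h-1$. The nodes $L_h, \dotsc, L_{n-t}$ have heights greater than $j$, so they are removed exactly when they are closed. If $s = h-1$, then $L_h$ is closed and $o = L_h$; the distance is $1 \le n-t-s$. If $s \ge h$, then $L_h, \dotsc, L_s$ are open. The walker then reaches $L_s$ with $M - (s-h) = n-t-s$ steps left.

Together these give $S \subseteq B_n(o)$. By (F3) the utility of $k$ is at least $e^{\varphi(o)}$. Since $h \le j$, (F1) gives
\[
\varphi(o) = \varphi(L_h) + D_M(\sh^h L) \ge \ln\mu_k + G_t(L) .
\]
It remains to apply the inequality $e^{u} \ge 1 + u$.
\end{IEEEproof}

\begin{lemma}\label{lem:utility}
Under~\eqref{eq:rule}, the utility of $k$ is at least~$\mu_k$.
\end{lemma}
\begin{IEEEproof}
Let $\theta(L) = \theta(i,k)$, where $i$ is the $I$-node between $L_0$ and~$L_1$. At height $1$, the node $k$ is kept with probability $(1+\theta(L))/2$. At height $t \ge 2$ it is kept unless it is closed and $t > j$. In that exceptional case $\xi(k) = \delta$ and $1 + G_t = 1 + \delta \le 2$. By Lemma~\ref{lem:piece}, the utility of $k$ divided by $\mu_k$ is therefore at least
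\begin{multline*}
\E_k \Bigl[ \pi_1 (1+\theta)(1+G_1) + \sum_{t \ge 2} \pi_t (1+G_t) \Bigr] \\
- \frac{2\,\xi(k)}{\delta} \sum_{t > j} \pi_t .
\end{multline*}
By~\eqref{eq:Dbound} we have $\pi_1 \theta G_1 \ge -3\gamma\,\Xi$. Using \eqref{eq:pi} and then \eqref{eq:theta-K}, we bound the expression from below by
\[
1 + \pi_1 \E_k\, \theta + \E_k\, G - \frac{\xi(k)}{2}
= 1 + \Bigl(\kappa - \frac12\Bigr) \xi(k) ,
\]
which is at least $1$.
\end{IEEEproof}

By Lemmata~\ref{lem:load} and~\ref{lem:utility}, the rule is $\alpha$-good. Lemma~\ref{lem:reduce} turns it into an algorithm with horizon $2R$ and ratio $\rho + \DI/(\DK m)$.

Given $T \ge 28$, take $n = T+4$. Since $p\DK \le 2b$ and $b \ge 2$,
\[
N_T \le 4b^T \le b^{T+3}/2 \le m ,
\]
so the ratio is at most~$\rho_T$. The horizon is
\[
2(n+j+1) \le 2T + 6\log_2(T+4) + 40 .
\]
For $T < 28$ the right-hand side exceeds $4T$, and part~(a) applies. This completes the proof of Theorem~\ref{thm:general}.

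\end{document}
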